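\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\title{The Limit of Channel Prediction for Age-of-Information: An Asymptotically Exact Competitive Ratio for Slowly Varying Adversarial Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station keeps $N$ users up to date over binary channels chosen by an oblivious adversary. It serves one user per slot, may randomize, and sees a window of $w\geq1$ slots that begins with the current one. We ask how close its average Age of Information (AoI) can come to the offline optimum. Suppose that every period of good channel lasts at least $b$ slots. We show that, as $b$ and $w$ grow, the optimal competitive ratio, taken in the worst case over $N$, converges to
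\[
c^*=\min_{\mu>1}\ \mu\Big(1-\frac1\pi\int_{-\infty}^{\infty}\ln\Big(1-\frac{\sin^2u}{\mu u^2}\Big)du\Big)\approx2.795 .
\]
The lower bound $c^*$ holds for every $b$ and $w$, so no finite window brings the ratio near $1$. For every $N$ we achieve $c^*+O(w^{-1/2}+b^{-1/4})$. The policy and the adversary both come from one Wiener--Hopf factorization. For unrestricted channels ($b=1$), we show that the optimal ratio is the same for all $w\geq1$, and that its worst case over $N$ lies between $c^*$ and $3.6$.
\end{abstract}

\section{Introduction and Related work}

The Age-of-Information (AoI) of a user is the time elapsed since its latest update was generated \cite{kaul}. When the channel statistics are fixed and known, simple index policies keep the average AoI within a constant factor of the optimum \cite{kadota}. Links that suffer blockage or jamming need not have such statistics. For these links, Banerjee, Bhattacharjee and Sinha \cite{bbs} proposed letting an adversary declare each channel \textsf{Good} or \textsf{Bad} in each slot. They proved that, without channel state information, the optimal competitive ratio for $N$ users is between $\Omega(N)$ and $O(N^2)$. The papers \cite{bs,sb} carry this model over to mobile users and to the maximum AoI.

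Physical channels change slowly compared with a slot and can be predicted for a short time. The paper \cite{bbs} therefore also introduced a model in which the next $w$ slots are known. It tested Receding Horizon Control (\textsf{RHC}) by simulation, pointed to the ratio $1+O(1/w)$ that \textsf{RHC} attains in a data-center problem \cite{lin}, and asked for the competitive ratio as a function of $w$. The closest later work is by Mandal, Bhattacharjee and Sinha \cite{mbs}. They show that, when the current state is known, serving the oldest user with a \textsf{Good} channel is $2$-competitive for $N=2$ and $8/3$-competitive for $N=3$. Constant ratios are also known for a single user who trades age against a download cost \cite{tseng}, where users do not compete for slots. We know of no published result for the prediction model that gives an upper bound independent of $N$, or a nontrivial lower bound valid for all $w$.

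We borrow several ideas from online allocation. Water-filling, and lower bounds built from random nested sets, go back to online matching \cite{kp,kvv}. Completing a square is standard in quadratic load balancing \cite{aag}. The view of a fractional decision as the posterior law of the offline decision \cite{kmps} guided our converse. Online correlated selection \cite{fhtz,gao,bc,hpyz} introduced the practice of fitting the fractional rule to the guarantee of a rounding scheme. In particular, Blanc and Charikar \cite{bc} turn such a guarantee into a formula for the competitive ratio of matching, and our Theorem \ref{thm:wf} plays that role for AoI. The new difficulty is that a user must be served again and again, so the timing of services matters and not only their number. We resolve it with the classical Wiener--Hopf factorization of random walks \cite{feller}.

\subsection*{Our contributions:}
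All results concern binary channels, randomized policies and an oblivious adversary.
\begin{itemize}
\item We prove that no policy with a finite prediction window beats $c^*\approx2.795$ for all $N$, however slowly the channels vary (Theorem \ref{thm:converse}). This rules out a $1+O(1/w)$ guarantee for \textsf{RHC} and for every other policy.
\item We match this constant. If all \textsf{Good} periods last at least $b$ slots, the ratio $c^*+O(w^{-1/2}+b^{-1/4})$ is achievable for every $N$ (Theorem \ref{thm:main}).
\item For unrestricted channels, we show that the optimal ratio does not depend on $w\geq 1$ (Theorem \ref{thm:window}) and is below $3.6$ for every $N$ (Theorem \ref{thm:any}). We do not determine its exact value in this case.
\item We extend the bound $3.6$ to several cells with adversarial mobility. The constant $c^*$ is again the limit when contacts are long, the window is large and there are many users per cell (Corollary \ref{cor:mobile}).
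\end{itemize}
Section \ref{sec:slow} gives the model and the main result. Section \ref{sec:any} treats unrestricted channels and mobility. Section \ref{sec:num} evaluates $c^*$, and Section \ref{sec:end} lists what remains open. The proofs are in the Appendix.

\section{AoI Minimization over Slowly Varying Channels}\label{sec:slow}

We use the prediction model of \cite{bbs}, with one added parameter $b$ for the time scale of the channels. We write UE for a user and BS for the base station.

\paragraph{Channel model} There are $N$ UEs and one BS. An input is a finite sequence $\sigma=(G_1,\ldots,G_T)$, where $G_t$ is the set of UEs whose channel is \textsf{Good} in slot $t$. We put $G_t=\emptyset$ for $t>T$. The input is \emph{$b$-slow} if every maximal run of \textsf{Good} slots of every UE has length at least $b$. The \textsf{Bad} runs are arbitrary, and different UEs need not change state together. Block fading with blocks of length $b$ is a special case, and every input is $1$-slow.

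\paragraph{Prediction model} When it acts in slot $t$, a policy with window $w\geq1$ knows $G_1,\ldots,G_{t+w-1}$. Thus $w=1$ means that only the current state is known. The policy knows $N$, $b$ and $w$, but not $T$.

\paragraph{System states} The BS always has a fresh packet. In slot $t$ it may \emph{serve} one UE in $G_t$. The age of UE $i$ starts at $h_i(1)=1$. If $i$ is served in slot $t$ then $h_i(t+1)=1$, and otherwise $h_i(t+1)=h_i(t)+1$.

\paragraph{Policy space and performance metric} The cost of a schedule is $\AoI=\sum_{t=1}^T\sum_{i=1}^Nh_i(t)$, and $\OPT(\sigma)$ is the least cost of any schedule for $\sigma$. A policy $\pi$ may randomize. The adversary knows $\pi$ but not its random choices. The optimal competitive ratio is
\[
\eta(N,b,w)=\inf_{\pi}\ \sup_{\sigma\ b\text{-slow}}\frac{\E\,\AoI^\pi(\sigma)}{\OPT(\sigma)},
\]
where $\pi$ ranges over the policies with window $w$.

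\subsection{Converse and Achievability}

A \emph{profile} is an even, continuous, integrable function $R:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$ and has $R(0)=1$. We will use $R(y)$ to bound the probability that a UE goes unserved over a period in which it is allotted $y$ slots in total. Let $R^{*n}$ be the $n$-fold convolution of $R$, and let $\hat R(\omega)=\int R(x)e^{-\mathrm{i}\omega x}dx$. For $\mu>\|R\|_1$ define
\begin{equation}\label{eq:J}
J_R(\mu)=\sum_{n\geq1}\frac{R^{*n}(0)}{n\mu^n}
=-\frac1{2\pi}\int_{-\infty}^\infty\ln\Big(1-\frac{\hat R(\omega)}\mu\Big)d\omega .
\end{equation}
The series converges because $R^{*n}(0)\leq\|R\|_1^{n-1}$. The integral form follows by Fourier inversion whenever $\hat R$ is integrable.

The ideal profile is the triangle $\Delta(x)=\max\{1-|x|,0\}$, for which $\hat\Delta(2u)=\sin^2u/u^2$. The constant in the abstract is
\begin{equation}\label{eq:cstar}
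c^*=\min_{\mu>1}f(\mu),\qquad f(\mu)=\mu\big(1+J_\Delta(\mu)\big).
\end{equation}
Appendix \ref{app:converse} shows that the minimum is attained at a unique point $\mu^*$.

\begin{framed}
\begin{theorem}[Converse]\label{thm:converse}
For every $c<c^*$ there is an integer $n_c$ such that $\eta(N,b,w)\geq c$ for all $b,w\geq1$ and all $N\geq b\,n_c$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:converse}.

\paragraph*{Discussion} The adversary offers a group of UEs enough slots to serve a small fraction of them. A random subgroup of that size then suffers a long outage. The offline schedule serves exactly this subgroup, while an online policy cannot identify it in time. The same step is then repeated inside both parts of the group. The constant $c^*$ results from choosing the length of each outage as the right function of the earlier outages of that subgroup. The number of UEs needed does not depend on $w$.

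\subsubsection*{Achievability} Our policy first divides each slot fractionally among the UEs and then rounds. The division uses an index built from the following kernel.

\begin{framed}
\begin{lemma}[Wiener--Hopf kernel]\label{lem:kernel}
Let $R$ be a profile and $\mu>\|R\|_1$. There is a continuous nonincreasing function $\kappa:[0,\infty)\to[0,\infty)$ with $\|\kappa\|_1<1$ and $\kappa(0)=J_R(\mu)$ such that
\begin{equation}\label{eq:wh}
\kappa(x)=\frac{R(x)}\mu+\int_0^\infty\kappa(u)\kappa(u+x)\,du,\qquad x\geq0 .
\end{equation}
\end{lemma}
\end{framed}
This is the ladder-height factorization of a killed symmetric random walk \cite[Ch.~XII and XVIII]{feller}. Appendix \ref{app:kernel} gives a short proof of the form we need.

\paragraph*{The water-filling rule $\mathsf{WF}(R,\mu)$} In slot $t$ the rule is given a set $A_t$ of \emph{eligible} UEs, and it assigns shares $x_i(t)\geq0$. Let $P_i(t)=\sum_{s<t}x_i(s)$. The index of UE $i$ after a further share $x$ is
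\[
z_{i,t}(x)=\sum_{s=1}^t\kappa\big(P_i(t)+x-P_i(s)\big).
\]
This is an age in which each past slot is discounted by the total share received since that slot. If $A_t=\emptyset$, put $x(t)=0$ and $\theta_t=0$. Otherwise let $x(t)$ be a probability vector on $A_t$ that maximizes $\sum_i\int_0^{x_i}z_{i,t}(x)\,dx$, with ties broken deterministically. Moving mass between two UEs cannot improve a maximizer. Hence there is a level $\theta_t\geq0$ with
\begin{equation}\label{eq:level}
z_{i,t}(x_i(t))\leq\theta_t\ \text{ for all } i\in A_t,\quad\text{with equality if } x_i(t)>0 .
\end{equation}

We compare the rule with a benchmark that may overload a slot. A \emph{relaxed schedule of load $\lambda$} is a random family $O$ of sets $O_i\subseteq\{t\leq T:i\in A_t\}$ with $\sum_i\Prob(t\in O_i)\leq\lambda$ for all $t$. Its cost $\AoI(O)$ is computed as if UE $i$ were served in every slot of $O_i$.

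\begin{framed}
\begin{theorem}[Water-filling]\label{thm:wf}
Let $R$ be a profile and $\mu>\|R\|_1$. For any eligible sets, and any relaxed schedule $O$ of load $\lambda\geq1$, the shares of $\mathsf{WF}(R,\mu)$ satisfy
\[
\sum_{i=1}^N\ \sum_{1\leq s\leq t\leq T}R\big(P_i(t)-P_i(s)\big)\ \leq\ \mu\big(\lambda+J_R(\mu)\big)\,\E\,\AoI(O).
\]
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:wf}.

\paragraph*{The policy $\pi^{\mathsf{WF}}$} Divide time into frames of $k\leq w$ slots. Let $A_t$ be the set of UEs that are \textsf{Good} throughout the frame containing $t$. At the start of a frame, run $\mathsf{WF}$ for all of its slots, using a profile close to $\Delta$. The shares are rounded by systematic sampling \cite{madow}:
\begin{enumerate}
\item Before slot $1$, each UE $i$ draws an independent uniform offset $U_i\in[0,1)$.
\item In slot $t$, UE $i$ is issued one \emph{ticket} for each point of $U_i+\mathbb Z$ in $[P_i(t),P_i(t+1))$.
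\item If a frame has at most $k$ tickets, all are accepted. Otherwise a uniformly random set of $k$ is accepted, using fresh randomness. The holders of the accepted tickets are served during the frame, in any order.
\end{enumerate}

\begin{framed}
\begin{theorem}[Achievability]\label{thm:main}
There is an absolute constant $C$ such that, for all $N,b,w\geq1$,
\[
\eta(N,b,w)\leq c^*+C\big(w^{-1/2}+b^{-1/4}\big).
\]
Together with Theorem \ref{thm:converse}, this gives $\displaystyle\lim_{b,w\to\infty}\ \sup_N\eta(N,b,w)=c^*$.
\end{theorem}
\end{framed}
The proof, in Appendix \ref{app:main}, specifies $k$ and the profile. It uses $\pi^{\mathsf{WF}}$ in the main case, and simpler policies when $N$ is small compared with $b$ or when $b$ is bounded.

\section{AoI Minimization over Unrestricted Channels}\label{sec:any}

We now let the channels change in every slot, as in \cite{bbs}. Here the dependence on the window has a simple answer.

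\begin{framed}
\begin{theorem}[Dependence on the window]\label{thm:window}
For all $N,w\geq1$, we have $\eta(N,1,w)=\eta(N,1,1)$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:window}. On such channels each slot must be rounded on its own. We do this with the online correlated selection of Gao et al.\ \cite{gao}, and apply Theorem \ref{thm:wf} to the resulting profile.

\begin{framed}
\begin{theorem}[Achievability]\label{thm:any}
For all $N,b,w\geq1$, we have $\eta(N,b,w)\leq3.597$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:any}. Knowing the current state thus lowers the ratio from the $\Omega(N)$ of \cite{bbs} to a constant. On unrestricted channels, knowing further slots does not lower it at all.

\subsubsection*{Effect of mobility} Suppose that there are $M$ cells, each of which can serve one of its UEs per slot. The adversary also places each UE in one cell in every slot. A central scheduler sees both locations and channels within its window. A \emph{contact} is a maximal period during which a UE is \textsf{Good} and stays in one cell.

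\begin{framed}
\begin{corollary}\label{cor:mobile}
Suppose that all contacts last at least $b\geq1$ slots, and let $\nu=\min\{b,N/M\}$. For an absolute constant $C$, the optimal competitive ratio with window $w\geq 1$ is at most
\[
\min\big\{3.597,\ c^*+C(w^{-1/2}+\nu^{-1/4})\big\}.
\]
The lower bound of Theorem \ref{thm:converse} holds for every $M$.
\end{corollary}
\end{framed}
The proof is in Appendix \ref{app:mobile}.

\section{Numerical Evaluation}\label{sec:num}

The function $\Delta^{*n}$ is the density of a sum of $2n$ independent uniform variables on $[-\frac12,\frac12]$. Hence
\[
\Delta^{*n}(0)=\frac1{(2n-1)!}\sum_{j=0}^{n-1}(-1)^j\binom{2n}j(n-j)^{2n-1}.
\]
This sequence is nonincreasing. Its first ten terms are, to five places,
\[
1,\ .66667,\ .55000,\ .47937,\ .43042,\ .39393,\ .36537,\ .34224,\ .32301,\ .30669 .
\]
Let $f_{10}\leq f$ be obtained by keeping ten terms of the series in \eqref{eq:J}. It is convex, with $f_{10}(5/4)=2.7849\ldots$ and $0<f_{10}'(5/4)<0.07$. Its tangent at $5/4$ therefore exceeds $2.76$ on $[1,\infty)$. The omitted terms add less than $0.015$ at $\mu=5/4$. Thus
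\begin{equation}\label{eq:num}
2.76<c^*<2.80 .
\end{equation}
Summing further terms gives $\mu^*\approx1.26$ and $c^*\approx2.795$. The proofs use only \eqref{eq:num}.

\section{Conclusion and Future Work}\label{sec:end}

For slowly varying adversarial channels and long prediction windows, the worst-case price of scheduling online tends to $c^*\approx2.795$. For unrestricted channels it does not depend on the window and lies in $[c^*,3.597]$. Whether it equals $c^*$ is open. By Theorem \ref{thm:wf}, any rounding scheme with a better profile lowers the upper end, and the multiway schemes of \cite{bc,hpyz} are natural candidates. We do not know the true rate of convergence in Theorem \ref{thm:main}. Finally, our converse uses outages much longer than the window, so it does not limit the value of prediction when all outages are short.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
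\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, 2018.
\bibitem{bbs} S. Banerjee, R. Bhattacharjee, and A. Sinha, ``Fundamental limits of age-of-information in stationary and non-stationary environments,'' arXiv:2001.05471, 2020.
\bibitem{bs} R. Bhattacharjee and A. Sinha, ``Competitive algorithms for minimizing the maximum age-of-information,'' arXiv:2005.05873, 2020.
\bibitem{sb} A. Sinha and R. Bhattacharjee, ``Optimizing age-of-information in adversarial and stochastic environments,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{lin} M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, ``Online algorithms for geographical load balancing,'' in \emph{Proc. IGCC}, 2012.
\bibitem{mbs} A. Mandal, R. Bhattacharjee, and A. Sinha, ``Optimizing age-of-information in adversarial environments with channel state information,'' arXiv:2109.12353, 2021.
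\bibitem{tseng} Y.-H. Tseng and Y.-P. Hsu, ``Online energy-efficient scheduling for timely information downloads in mobile networks,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``An optimal deterministic algorithm for online $b$-matching,'' \emph{Theoret. Comput. Sci.}, vol. 233, 2000.
\bibitem{kvv} R. Karp, U. Vazirani, and V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{Proc. STOC}, 1990.
\bibitem{aag} B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, and J. Vitter, ``Load balancing in the $L_p$ norm,'' in \emph{Proc. FOCS}, 1995.
\bibitem{kmps} T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, ``Online algorithms via minimax and posterior matching,'' arXiv:2608.01616, 2026.
\bibitem{fhtz} M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam, ``Edge-weighted online bipartite matching,'' in \emph{Proc. FOCS}, 2020.
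\bibitem{gao} R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, and Y. Zhong, ``Improved online correlated selection,'' in \emph{Proc. FOCS}, 2021; arXiv:2106.04224.
\bibitem{bc} G. Blanc and M. Charikar, ``Multiway online correlated selection,'' in \emph{Proc. FOCS}, 2021; arXiv:2106.05579.
\bibitem{hpyz} Z. Huang, K. Patton, P. Yang, and J. Zhao, ``Online correlated exponential clocks,'' arXiv:2611.11133, 2026.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{madow} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol. 20, 1949.
\end{thebibliography}

\section{Appendix}

\subsection{Elementary facts about the cost}\label{app:facts}

The first three facts hold for arbitrary sets of service slots, and so also for relaxed schedules.

\emph{Counting.} By the definition of age,
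\begin{equation}\label{eq:pairs}
h_i(t)=\sum_{s=1}^t\mathbf 1\{i\text{ is not served in slots }s,\ldots,t-1\}.
\end{equation}

\emph{Gaps.} Cut $\{1,\ldots,T\}$ just after each slot in which $i$ is served, and call the pieces the \emph{gaps} of $i$. A gap of length $\ell$ costs $\phi(\ell)=\ell(\ell+1)/2$. If $S$ is the sum of the squared gap lengths over all UEs, then
\begin{equation}\label{eq:gaps}
\AoI=(S+NT)/2 .
\end{equation}

\emph{Displacement.} Suppose that each service in $O$ has a service of the same UE in $O'$ at most $D$ slots away. Then the ages satisfy $h_i'(t+D)\leq h_i(t)+2D$ for $t+D\leq T$, and $h'_i(t)\leq D$ for $t\leq D$. Summing gives
\begin{equation}\label{eq:shift}
\AoI(O')\leq\AoI(O)+2DNT .
\end{equation}

\emph{Lower bounds on $\OPT$.} In a feasible schedule, each age below $t$ is held by at most one UE in slot $t$. So the $j$th smallest age is at least $\min\{j,t\}$. If $\nu\leq\min\{N,T\}$, then $\min\{j,t\}\geq\nu\frac jN\frac tT$. Summing over all $t$, and separately over $t>N$, we obtain
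\begin{equation}\label{eq:opt}
\OPT\geq\frac{\nu NT}4,\qquad \OPT\geq(T-N)\frac{N(N+1)}2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
\begin{IEEEproof}
Let $\kappa_0=0$, and let $\kappa_{n+1}$ be the right side of \eqref{eq:wh} evaluated at $\kappa_n$. By induction, these functions are nonnegative, nonincreasing in $x$ and nondecreasing in $n$. Their integrals satisfy $m_{n+1}=\|R\|_1/(2\mu)+m_n^2/2$, so
\[
m_n\leq m:=1-\sqrt{1-\|R\|_1/\mu}<1 .
\]
Also $\kappa_{n+1}(0)\leq1/\mu+m\kappa_n(0)$, so the functions are uniformly bounded. Their monotone limit $\kappa$ solves \eqref{eq:wh} and has $\|\kappa\|_1\leq m$. It is continuous, because $R$ and the autocorrelation of an $L^2$ function are continuous.

Extend $\kappa$ by zero to $x<0$, and write $\check\kappa(x)=\kappa(-x)$. Equation \eqref{eq:wh} says that $R/\mu=\kappa+\check\kappa-\kappa*\check\kappa$ almost everywhere. Equivalently,
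\begin{equation}\label{eq:factor}
1-\hat R/\mu=|1-\hat\kappa|^2 .
\end{equation}
Since $|\hat\kappa|\leq m<1$, we may take logarithms and expand. By uniqueness of Fourier transforms,
\[
\sum_{n\geq1}\frac{R^{*n}}{n\mu^n}=\sum_{n\geq1}\frac{\kappa^{*n}+\check\kappa^{*n}}n\quad\text{almost everywhere.}
\]
Both series converge in $L^1$ and uniformly, and both sides are continuous on $(0,\infty)$. For $n\geq2$, the function $\kappa^{*n}$ is continuous on $\mathbb R$ and vanishes at $0$. Letting $x\downarrow0$ gives $J_R(\mu)=\kappa(0)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}
\begin{IEEEproof}
Fix $0<c<c^*$. We first write $c^*$ as the value of a quadratic form, then build random outage lengths from that form, and finally build the input.

\subsubsection{A quadratic form with value $c^*$}
Differentiating the series for $f$ gives
\[
f'(\mu)=1-\sum_{n\geq1}\Big(1-\frac1n\Big)\Delta^{*n}(0)\mu^{-n}.
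\]
The density $\Delta^{*n}$ has variance $n/6$, and it is largest at $0$ because $\hat\Delta\geq0$. By Chebyshev's inequality, $\Delta^{*n}(0)=\Omega(n^{-1/2})$. So $f'$ increases strictly from $-\infty$ to $1$ on $(1,\infty)$, and $f$ has a unique minimizer $\mu^*$. Put $J=J_\Delta(\mu^*)$, and let $H=\sum_{n\geq1}\Delta^{*n}/(\mu^*)^n$, a continuous function. The equation $f'(\mu^*)=0$ reads $H(0)=1+J$.

Let $\kappa$ be the kernel of Lemma \ref{lem:kernel} for $(\Delta,\mu^*)$, and let $g=\sum_{n\geq1}\kappa^{*n}$. This function is nonnegative, bounded and integrable. It vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has $g(0)=J$. Since $1+\hat g=1/(1-\hat\kappa)$, equation \eqref{eq:factor} gives
\[
|1+\hat g|^2=1+\hat H,\qquad \hat\Delta\,|1+\hat g|^2=\mu^*\hat H .
\]
The first identity says that $g+\check g+g*\check g=H$ almost everywhere. Letting $x\downarrow0$ gives $J+\|g\|_2^2=1+J$, so $\|g\|_2=1$. Both sides of the second identity are transforms of continuous functions. Evaluating these functions at $0$ gives
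\begin{equation}\label{eq:form}
1+2\int_0^\infty\Delta(u)g(u)\,du+\int_0^\infty\!\!\int_0^\infty\Delta(u-v)g(u)g(v)\,du\,dv=\mu^*H(0)=c^* .
\end{equation}

We now discretize. For an integer $d\geq2$ put $p=1/d$. Let $\gamma_j=(1-\epsilon)g(jp)$ for $1\leq j\leq Bd$, and $\gamma_j=0$ for larger $j$. Put $q_0=1$ and $q_j=p\gamma_j$. Choose $\epsilon>0$ small and $B$ large, and then $d$ large. By convergence of Riemann sums, $\|g\|_2=1$ and \eqref{eq:form} yield
\begin{equation}\label{eq:disc}
p\sum_j\gamma_j^2<1,\qquad (1-p)\sum_{j,l\geq0}q_jq_l\,\Delta\big(p(j-l)\big)>c .
\end{equation}

\subsubsection{Outage lengths}
Let $\xi_1,\xi_2,\ldots$ be independent Bernoulli$(p)$ variables. Define recursively
\[
a_u=\mathbf 1\{u=1\}+\sum_{j=1}^{u-1}\gamma_je_{u-j},\qquad e_u=(\xi_u-p)a_u,\qquad y_u=\xi_ua_u .
\]
The variable $a_u$ depends only on $\xi_1,\ldots,\xi_{u-1}$. Hence the $e_u$ have mean zero and are orthogonal, and
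\[
\E e_u^2=p(1-p)\E a_u^2,\qquad \E a_u^2=\mathbf 1\{u=1\}+\sum_{j<u}\gamma_j^2\,\E e_{u-j}^2 .
\]
Sum these relations over an initial segment of indices. The first part of \eqref{eq:disc} bounds the partial sums, so $W=\sum_u\E e_u^2$ is finite and positive. Moreover,
\[
\sum_u\E y_u^2=\frac W{1-p},\qquad y_u=e_u+pa_u=p\,\mathbf 1\{u=1\}+\sum_{j=0}^{u-1}q_je_{u-j}.
\]
The matrix $\Delta(p(u-v))$ is banded, so the following sums converge absolutely. Orthogonality and \eqref{eq:disc} give
\[
\E\sum_{u,v}y_uy_v\Delta\big(p(u-v)\big)=p^2+W\sum_{j,l}q_jq_l\Delta\big(p(j-l)\big)>c\sum_u\E y_u^2 .
\]
Put $\ell_u=|y_u|$. Replacing $y$ by $\ell$ cannot decrease the left side. By monotone convergence, there is a finite $K$ with
\begin{equation}\label{eq:ell}
\E\sum_{u,v\leq K}\ell_u\ell_v\Delta\big(p(u-v)\big)>c\,\E\sum_{u\leq K}\ell_u^2>0 .
\end{equation}
Here $\ell_u\geq0$ is a function of $\xi_1,\ldots,\xi_u$, and it vanishes when $\xi_u=0$. Set $n_c=d^K$.

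\subsubsection{The input}
Give each of $N_0=bd^K$ UEs a label in $\{0,1\}^K$. The label $\beta$ is used exactly $N_0\Prob((\xi_1,\ldots,\xi_K)=\beta)$ times, and the assignment is uniformly random subject to these counts. For a binary string $\alpha$ of length $|\alpha|\leq K$, let $C_\alpha$ be the set of UEs whose label begins with $\alpha$. Its size is a positive multiple of $b$. Let $t_\alpha$ be the value of $\ell_1+\cdots+\ell_{|\alpha|}$ when $\xi$ begins with $\alpha$.

For $|\alpha|<K$, \emph{burst $\alpha$} consists of $p|C_\alpha|=|C_{\alpha1}|$ slots with \textsf{Good} set $C_\alpha$, followed by $w$ slots with empty \textsf{Good} set. Let $0=s_0<\cdots<s_m$ be the distinct values of $t_\alpha$ over $|\alpha|\leq K$, and let $\Lambda$ be large. For $r=0,\ldots,m$, the input has two parts:
\begin{enumerate}
\item All bursts $\alpha$ with $t_\alpha=s_r$, in a fixed order of nondecreasing $|\alpha|$.
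\item If $r<m$, a \emph{pause} of $\lceil\Lambda(s_{r+1}-s_r)\rceil$ slots in which exactly the \emph{retired} UEs are \textsf{Good}. A UE with label $\beta$ is retired if $t_\beta\leq s_r$. The $N-N_0$ unlabelled UEs are always retired.
\end{enumerate}
For large $\Lambda$ this input is $b$-slow. The positions of the bursts and pauses do not depend on the assignment. A UE with label $\beta$ takes part in $K$ bursts, one for each proper prefix of $\beta$, in order of length. Evaluate $\ell_u$ at $\xi=\beta$. Let $I_u$ be the set of pause slots after the $u$th burst of this UE and before its next burst (before its retirement, if $u=K$). Then $\Lambda\ell_u\leq|I_u|\leq\Lambda\ell_u+O(1)$. Implied constants in this proof may depend on everything except $\Lambda$.

\subsubsection{Upper bound on $\OPT$}
In burst $\alpha$, serve each member of $C_{\alpha1}$ once. In each pause, serve the retired UEs cyclically. A UE with $\ell_u>0$ has $\beta_u=1$, so it is served in its $u$th burst. The bursts have total length $O(1)$. Hence the UE costs at most $\frac12\Lambda^2\sum_u\ell_u^2+O(\Lambda)$ before it retires. Afterwards it is served at least once every $O(1)$ slots, which costs $O(\Lambda)$ in all. For every assignment, therefore,
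\begin{equation}\label{eq:lbopt}
\OPT\leq\frac{N_0\Lambda^2}2\,\E\sum_{u\leq K}\ell_u^2+O(\Lambda).
\end{equation}

\subsubsection{Lower bound for an online policy}
Permuting the labels within $C_\alpha$ does not change the input up to the end of burst $\alpha$. Indeed, the bursts of proper extensions of $\alpha$ come later, and no member of $C_\alpha$ has yet retired. Because of the $w$ empty slots, the policy sees nothing past the end of the burst while it can serve $C_\alpha$. So, given $C_\alpha$, the observations of the policy and its random choices, the labels within $C_\alpha$ are uniformly arranged. For each label $\beta$ extending $\alpha$, the expected number of services that $C_\beta$ receives in burst $\alpha$ is then at most
\[
p|C_\alpha|\cdot\frac{|C_\beta|}{|C_\alpha|}=p|C_\beta| .
\]

Fix $\beta$, and take slots $s\leq t$ with $s\in I_u$ and $t\in I_v$. In slots $s,\ldots,t-1$, the members of $C_\beta$ are \textsf{Good} only during their bursts $u+1,\ldots,v$. The expected number of them left unserved is thus at least $|C_\beta|\Delta(p(v-u))$. There are at least $\Lambda^2\ell_u\ell_v$ such pairs $(s,t)$ when $u<v$, and at least $\Lambda^2\ell_u^2/2$ when $u=v$. Using \eqref{eq:pairs} and summing over $\beta$,
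\[
\E\,\AoI^\pi\geq\frac{N_0\Lambda^2}2\,\E\sum_{u,v\leq K}\ell_u\ell_v\Delta\big(p(u-v)\big).
\]
This is an average over assignments, so it holds for some fixed assignment. By \eqref{eq:ell} and \eqref{eq:lbopt}, the ratio on that input exceeds $c$ when $\Lambda$ is large.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:wf}}\label{app:wf}
\begin{IEEEproof}
Extend $\kappa$ by zero to negative arguments, and put $Z_i(u)=\sum_{s=1}^T\kappa(u-P_i(s))$. If $P_i(t)<u<P_i(t+1)$, then $Z_i(u)=z_{i,t}(u-P_i(t))\geq\theta_t$, by \eqref{eq:level} and the monotonicity of $\kappa$. The shares of slot $t$ sum to $1$ unless $\theta_t=0$. Therefore
\begin{equation}\label{eq:rev}
\sum_i\int Z_i^2\geq\sum_t\theta_t^2 .
\end{equation}
Expanding $Z_i^2$ and applying \eqref{eq:wh} to each term gives the identity
\begin{equation}\label{eq:ident}
\frac1\mu\sum_{s,t=1}^TR\big(P_i(t)-P_i(s)\big)=\sum_{s,t=1}^T\kappa\big(|P_i(t)-P_i(s)|\big)-\int Z_i^2 .
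\end{equation}

Fix a realization of $O$. We bound the sum on the right using the gaps of $i$ under $O$. The pairs $(s,t)$ inside one gap of length $\ell$ contribute at most $\kappa(0)\ell^2$. Next, let $t$ lie in the gap that follows a service $\tau\in O_i$. Since $i\in A_\tau$ and $P_i(t)\geq P_i(\tau+1)$,
\[
\sum_{s\leq\tau}\kappa\big(P_i(t)-P_i(s)\big)\leq z_{i,\tau}(x_i(\tau))\leq\theta_\tau .
\]
If this gap has length $\ell$, the ordered pairs with one slot in it and one in an earlier gap contribute at most $2\ell\theta_\tau\leq\lambda\ell^2+\theta_\tau^2/\lambda$. With $S$ as in \eqref{eq:gaps}, we get
\[
\sum_i\sum_{s,t}\kappa\big(|P_i(t)-P_i(s)|\big)\leq(\lambda+\kappa(0))S+\frac1\lambda\sum_i\sum_{\tau\in O_i}\theta_\tau^2 .
\]
The levels are deterministic and $O$ has load $\lambda$. So the last term has expectation at most $\sum_t\theta_t^2$, which by \eqref{eq:rev} is cancelled by the integrals in \eqref{eq:ident}.

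Let $F$ be the left side of the theorem, and let $c=\mu(\lambda+J_R(\mu))$. We have shown that
\[
2F-NT=\sum_i\sum_{s,t}R\big(P_i(t)-P_i(s)\big)\leq c\,\E S=c\big(2\,\E\,\AoI(O)-NT\big).
\]
Since $c\geq\mu J_R(\mu)\geq R(0)=1$, it follows that $F\leq c\,\E\,\AoI(O)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
If the input has no \textsf{Good} slot, all schedules have the same cost. So assume that $T\geq b$, and put $\nu=\min\{b,N\}$. Steps 1--3 prove that
\begin{equation}\label{eq:nu}
\eta(N,b,w)\leq c^*+O\big(w^{-1/2}+\nu^{-1/4}\big).
\end{equation}
This gives the theorem when $N>b/200$. Step 4 treats $N\leq b/200$.

For $\nu<81$, the bound \eqref{eq:nu} follows from Theorem \ref{thm:any}, whose proof does not use the present theorem. For $\nu\geq81$, put
\[
k=\min\{w,\lfloor\sqrt\nu\rfloor\},\qquad L=\lceil\nu^{3/4}\rceil,\qquad\lambda=1+2k/L .
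\]
Then $L+2k\leq\nu\leq b$. We use $\pi^{\mathsf{WF}}$ with frames of length $k$.

\subsubsection{The profile}
Let $V^*$ be a random variable with $\Prob(V^*>v)=\min\{1,2/(kv^2)\}$ for $v>0$. Its mean is $\sqrt{8/k}$. Define
\[
r_m=\E\Big(\frac{V^*}{1+V^*}\Big)^m\quad(m\geq0),\qquad R_k(y)=\sum_{m\in\mathbb Z}r_{|m|}\Delta(y-m).
\]
The sequence $r_m$ decreases from $r_0=1$, and $\sum_{m\geq1}r_m=\E V^*$. The function $R_k$ interpolates it linearly, so $R_k$ is a profile. It is the convolution of $\Delta$ with a positive measure of mass $\zeta=1+2\sqrt{8/k}$. Hence $\|R_k\|_1=\zeta$. Since $\Delta^{*n}$ is largest at $0$, we also have $R_k^{*n}(0)\leq\zeta^n\Delta^{*n}(0)$. The policy runs $\mathsf{WF}(R_k,\mu)$ with $\mu=\zeta\mu^*$. Then $J_{R_k}(\mu)\leq J_\Delta(\mu^*)$, and so
\begin{equation}\label{eq:const}
\mu\big(\lambda+J_{R_k}(\mu)\big)\leq\zeta\lambda c^* .
\end{equation}

\subsubsection{The rounding achieves this profile}
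The shares do not depend on the random choices of the policy. Fix a UE $i$ and condition on $U_i$. Consider a frame with $Q$ tickets in all. A UE $j\neq i$ with total share $X_j$ in the frame holds $\lfloor X_j\rfloor$ or $\lceil X_j\rceil$ of them. These counts are independent, with mean $X_j$ and variance at most $X_j$. UE $i$ holds at most $X_i+1$ tickets. Thus $Q$ has conditional mean at most $k+1$ and conditional variance at most $k$. For $V=\max\{Q-k,0\}/k$ this gives
\[
\E(V^2\mid U_i)\leq(k+1)/k^2\leq2/k .
\]
By Markov's inequality, $V$ is stochastically dominated by $V^*$, given $U_i$.

Given all the offsets, the frames choose their accepted tickets independently. Any $a$ specified tickets of one frame are all rejected with probability at most $(V/(1+V))^a$. Suppose that $i$ is issued $m\geq1$ tickets in slots $s,\ldots,t-1$, of which $a_n$ fall in frame $n$. These numbers are determined by $U_i$. Let $V_n$ be the value of $V$ in frame $n$. By H\"older's inequality, all $m$ tickets are rejected with conditional probability at most
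\[
\E\Big[\prod_n\Big(\frac{V_n}{1+V_n}\Big)^{a_n}\,\Big|\,U_i\Big]\leq\prod_{n:a_n>0}\E\Big[\Big(\frac{V_n}{1+V_n}\Big)^m\,\Big|\,U_i\Big]^{a_n/m}\leq r_m .
\]
The bound $r_0=1$ covers $m=0$. Let $y=P_i(t)-P_i(s)$. As $U_i$ varies, $m$ equals $\lfloor y\rfloor$ or $\lceil y\rceil$ and has mean $y$. Hence, with probability at most $R_k(y)$, no ticket issued to $i$ in these slots is accepted.

Apply \eqref{eq:pairs} as if each accepted ticket were served in the slot of its issue. The actual service is fewer than $k$ slots away, so \eqref{eq:shift} gives
\begin{equation}\label{eq:round}
\E\,\AoI^{\pi^{\mathsf{WF}}}\leq\sum_i\sum_{s\leq t}R_k\big(P_i(t)-P_i(s)\big)+2kNT .
\end{equation}

\subsubsection{Moving the optimal schedule to eligible slots}
Suppose that an optimal schedule serves $i$ in slot $\tau$. Remove the first $k$ and the last $k$ slots from the \textsf{Good} run of $i$ that contains $\tau$. At least $L$ slots remain, and $i$ is eligible in all of them. Among them, choose $L$ consecutive slots that include the one nearest to $\tau$, and call these the \emph{range} of the service. The slot $\tau$ is within distance $k$ of the range, and within $k+L$ of each of its slots.

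Take any set of services. The union of their ranges splits into disjoint maximal intervals, each of length at least $L$. The schedule has at most one service per slot. So an interval of length $\ell\geq L$ contains the ranges of at most $\ell+2k\leq\lambda\ell$ services. This is Hall's condition with capacity $\lambda$ per slot. By the max-flow min-cut theorem, each service can be given a probability distribution on its range so that every slot has total mass at most $\lambda$.

Move each service to a slot drawn from its distribution. The result is a relaxed schedule $O$ of load $\lambda$, and $\AoI(O)\leq\OPT+2(k+L)NT$ by \eqref{eq:shift}. Now combine \eqref{eq:round}, Theorem \ref{thm:wf} and \eqref{eq:const}, and use $NT\leq4\,\OPT/\nu$ from \eqref{eq:opt}:
\[
\frac{\E\,\AoI^{\pi^{\mathsf{WF}}}}{\OPT}\leq c^*\Big(1+2\sqrt{\frac8k}\Big)\Big(1+\frac{2k}L\Big)\Big(1+\frac{8(k+L)}\nu\Big)+\frac{8k}\nu .
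\]
By the choice of $k$ and $L$, this proves \eqref{eq:nu}.

\subsubsection{Few users}
Let $\delta=N/b\leq1/200$. Always serve an oldest UE among those that are \textsf{Good}, as in \cite{mbs}. While UE $i$ is \textsf{Good} and unserved, any other UE that is served becomes younger than $i$ and is not served again. So a UE that is \textsf{Good} for $N$ consecutive slots is served in one of them.

The gaps of length at most $N$ cost at most $TN(N+1)/2$ in total. Consider a gap of length $\ell>N$. Its first $\ell-1$ slots contain no service of the UE, and hence no $N$ consecutive \textsf{Good} slots. Since $b\geq N$, they meet exactly one maximal \textsf{Bad} run. If that run has length $\rho$, then $\ell\leq\rho+2N$. Using $2N\rho\leq\rho^2/4+4N^2$, we get
\[
\phi(\ell)\leq\phi(\rho)+2N\rho+3N^2\leq\tfrac32\phi(\rho)+7N^2 .
\]
Different gaps of a UE meet different \textsf{Bad} runs, and each UE has at most $T/b+1\leq2T/b$ such runs. Every schedule pays at least $\phi(\rho)$ for a UE during a \textsf{Bad} run of length $\rho$. By the second bound in \eqref{eq:opt}, the cost of the policy is therefore at most
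\[
\frac32\OPT+\frac{TN(N+1)}2+\frac{14N^3T}b\leq\Big(\frac32+\frac{1+28\delta}{1-\delta}\Big)\OPT<2.65\,\OPT .
\]
This is less than $c^*\OPT$, by \eqref{eq:num}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:window}}\label{app:window}
\begin{IEEEproof}
A longer window cannot hurt, so it suffices to turn a $c$-competitive policy $\pi$ with window $w$ into one with window $1$. Note that $c\geq1$. Given $\sigma$, define an input $\sigma'$ of length $wT$ by $G'_{wt}=G_t$, with all other \textsf{Good} sets empty. Up to slot $wt$ of $\sigma'$, the policy $\pi$ sees only $G_1,\ldots,G_t$. So a policy with window $1$ can simulate $\pi$ and, in slot $t$, copy its decision in slot $wt$.

The schedules for $\sigma$ and $\sigma'$ correspond one to one, with all gap lengths multiplied by $w$. Let $S$ be the sum of squared gaps of the new policy on $\sigma$, and let $S^*$ be the least possible value of this sum. By \eqref{eq:gaps}, the guarantee of $\pi$ on $\sigma'$ reads
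\[
w^2\E S+wNT\leq c\,(w^2S^*+wNT).
\]
Hence $\E S\leq cS^*+(c-1)NT/w$, which implies $\E S+NT\leq c(S^*+NT)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:any}}\label{app:any}
\begin{IEEEproof}
It suffices to treat $b=w=1$. We use the following result of Gao et al.\ \cite[Definition 2 and Section 5]{gao}. There is a randomized online algorithm that receives any fixed sequence of pairs of distinct elements and selects one element of each pair on arrival, with this guarantee for $\gamma=0.167$. For every element, and every $m\geq1$ pairs that are consecutive among those containing it, the element is selected in none of them with probability at most $2^{-m}(1-\gamma)^{m-1}$. We use the weaker value $\gamma=1/6$. The bound can then be written, for all $m\geq0$, as
\[
\tfrac65\big(\tfrac5{12}\big)^m-\tfrac15\mathbf 1\{m=0\}.
\]

Let $R(y)=(6e^{-7|y|/6}-e^{-2|y|})/5$. This is a profile with $\|R\|_1=13/7<2$. Run $\mathsf{WF}(R,2)$ with $A_t=G_t$. As in \cite{bc}, we reduce the rounding of shares to a discrete selection. In each slot with $G_t\neq\emptyset$, draw two UEs independently from $x(t)$. If they coincide, serve that UE. Otherwise pass the pair to the selection algorithm and serve its choice.

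The draws are independent of the selection algorithm, so its guarantee applies conditionally on them. Fix $i$ and $s\leq t$, and let $y=P_i(t)-P_i(s)$. Below, products run over the shares $x=x_i(s),\ldots,x_i(t-1)$, and $Y=\prod(1-x)\leq e^{-y}$. Averaging over the draws, $i$ is unserved in slots $s,\ldots,t-1$ with probability at most
\[
\frac65\prod\Big((1-x)^2+\frac5{12}\,2x(1-x)\Big)-\frac{Y^2}5
=\frac65Y\prod\Big(1-\frac x6\Big)-\frac{Y^2}5
\leq\frac{6Ye^{-y/6}-Y^2}5\leq R(y).
\]
The last step holds because the quadratic increases in $Y$ on $[0,e^{-y}]$. By \eqref{eq:pairs} and Theorem \ref{thm:wf} with $\lambda=1$, the policy has competitive ratio at most $2(1+J_R(2))$.

It remains to evaluate this number. A direct calculation gives
\[
1-\frac{\hat R(\omega)}2=\frac{\omega^4+\frac{157}{36}\omega^2+\frac7{18}}{(\omega^2+\frac{49}{36})(\omega^2+4)} .
\]
The numerator equals $(\omega^2+\alpha_1^2)(\omega^2+\alpha_2^2)$, where $\alpha_1,\alpha_2>0$ and $(\alpha_1+\alpha_2)^2=\frac{157}{36}+2\sqrt{7/18}$. For $a,\alpha>0$ we have $\frac1{2\pi}\int\ln\frac{\omega^2+a^2}{\omega^2+\alpha^2}d\omega=a-\alpha$. So \eqref{eq:J} gives
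\[
J_R(2)=\frac{19}6-\sqrt{\frac{157}{36}+2\sqrt{\frac7{18}}}<0.7985,
\]
and the ratio is below $3.597$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:mobile}}\label{app:mobile}
\begin{IEEEproof}
For the converse, keep all UEs in one cell. For the upper bounds, each UE keeps a single sequence $P_i(\cdot)$ as it moves, and each cell water-fills its own unit of share with its own level. A UE is eligible in at most one cell per slot. So the proof of Theorem \ref{thm:wf} applies with the levels and the load constraint indexed by (cell, slot) pairs.

In Appendix \ref{app:any}, pass the pairs drawn by the different cells to one selection algorithm in a fixed order. The bound for each UE is unchanged, which gives $3.597$. This also settles the case $\nu<81$.

For $\nu\geq81$, follow Steps 1--3 of Appendix \ref{app:main}. A UE is now eligible in a cell for a frame if one of its contacts with that cell covers the frame. Tickets are accepted, and Hall's condition is checked, separately in each cell, with contacts in place of \textsf{Good} runs. Finally, the $j$th smallest age in slot $t$ is at least $\min\{j/M,t\}\geq\nu\frac jN\frac tT$. Thus $\OPT\geq\nu NT/4$ still holds, and the bound \eqref{eq:nu} follows with $\nu=\min\{b,N/M\}$.
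\end{IEEEproof}

\end{document}
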